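# The Overparameterization Needed to Train Quantized Neural Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting one binary-weight neuron is NP-hard, but wide binary networks with polynomial activations can be trained by convex optimization. We determine how wide they must be. Suppose that data in dimension $d$ are labelled by a binary network of constant width whose activation has degree $p\ge2$. Assuming quasi-polynomial hardness of Learning With Errors, the least width at which a polynomial-time algorithm can guarantee error $2^{-b}$ is $d^{p-1\pm o(1)}\min(b,d)$, for every $b\ge16p\log d$. In particular, efficiently interpolating one binary bilinear neuron takes $d^{2-o(1)}$ binary neurons, although $d$ real neurons suffice. The lower bound comes from a theorem that covers every polynomially parameterized architecture of degree $p$. It shows, for example, that efficient training of quadratic networks with $L$ hidden layers requires $d^{2^L-o(1)}$ parameters. We also obtain a nearly tight bound on the sample size.

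## 1 Introduction

This paper studies the width at which training a quantized network becomes tractable. Bartan and Pilanci [BP] observed that training one binary neuron is NP-hard. For bilinear and quadratic activations, they rounded a semidefinite program to get within $\delta$ of the optimal loss, with a stated width of $O(d\log d/\delta^2)$. They asked about the limits of this effect of overparameterization, and whether it extends to deeper networks.

There is a naive method for any activation of degree $p$. One solves for all $\Theta(d^p)$ coefficients of a polynomial that fits the data, and writes their binary digits into neurons. For error $2^{-b}$ this uses about $d^{p-1}\min(b,d)$ neurons. The method ignores the fact that the labels may come from a teacher described by only $O(d)$ bits.

We prove, under the Learning With Errors (LWE) assumption, that no polynomial-time algorithm improves on this by a power of $d$. Up to factors $d^{o(1)}$, the necessary and sufficient widths are as follows.

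| Trained network | Binary teacher | Error $d^{-16p}$ | Exact fit |
|---|---|---|---|
| bilinear, real weights | 1 neuron | $d$ | $d$ |
| bilinear, binary weights | 1 neuron | $d$ | $d^2$ |
| degree $p$, binary weights | $2^p$ neurons | $d^{p-1}$ | $d^p$ |

More generally, an efficiently trained model of degree $p$ with $S$ bits and $P$ real parameters must have $S/b+P\ge d^{p-o(1)}$, for $16p\log d\le b\le d^{1-\Omega(1)}$ (Theorem 3).

The proof places about $d^{p-1}$ independent LWE instances in the data. Each is multiplied by a *selector*, so a model can ignore an instance by setting its selector to zero. The teacher uses a satisfying assignment of a Boolean formula to switch off all but $d^{o(1)}$ selectors. If the formula is unsatisfiable, $d^{p-1-\varepsilon}$ selectors must stay on, and a model that fits the data must store all the corresponding right-hand sides. An efficient trainer cannot tell the two cases apart.

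### 1.1 Prior work

Livni, Shalev-Shwartz and Shamir [LSS] discuss linearization and over-specification for polynomial networks. For quadratic activations and real weights, $O(d)$ neurons give a benign optimization landscape [DL, VBB]. Classical NP-hardness results for training, such as [BR, GKMR], fix the width of the trained network. Cryptographic hardness results for learning [KS, CGKM] allow any width, but they rule out efficient prediction altogether. They cannot apply to polynomials of constant degree, which linear regression learns.

Fitting a bilinear network is a rank minimization problem. Guruswami, Ren and Tang [GRT] proved a gap of $1$ versus $d^{\Omega(1/\log\log d)}$ for matrix spaces over fixed finite fields of characteristic two, assuming that NP has no subexponential algorithms. A matrix rank argument cannot give a width bound above $d$. For noisy order-three tensor completion there are conditional sample lower bounds near $d^{3/2}$ [BM, FR]. Those use natural distributions, and [FR] allows arbitrary predictors. Our sample bound is near $d^p$ and needs no noise, but it uses worst-case distributions and predictors of degree $p$.

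Several ingredients have precedents.

- Following the work of OpenAI and of Song on the closest vector problem, Hair and Sahai [HS] proved that minimum distance is NP-hard to approximate within $n^{1-\varepsilon}$ over every field. Our Theorem 2 has the same gap and a slower reduction. We prove it because we also need stability under inverse-polynomial errors.
- Signed tables of local values go back to [DKRS], and [HS] also controls their cancellations by expansion.
- Lemma 2 combines $\ell_1$ recovery on expanders [BGIKS] with the closure argument familiar from proof complexity.
- Hirahara [H] forced hypotheses to be large by attaching random strings to the elements of a covering problem. We use this idea, with LWE allowing a constant-width teacher to account for its share of the strings.

### 1.2 Notation

Logarithms are base two, and $e_i$ is a standard basis vector. Implied constants may depend on $p$, the activation and fixed exponents such as $\varepsilon$. A *dataset* is a finite list of rational pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ with $\|x_i\|_2\le1$. The *error* of $f$ is $\max_i|f(x_i)-y_i|$. An *accuracy* is a function $b=b(d)\in(0,\infty]$ such that $2^{-b}$ is rational and computable in time $\mathrm{poly}(d)$.

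## 2 Lifting Networks to Multilinear Forms

Fix $p\ge2$ and a monic rational polynomial $\sigma$ of degree $p$. As in [BP], we consider networks

$$f(x)=\sum_{j=1}^m\alpha_j\,\sigma(u_j^Tx)\qquad\text{and}\qquad f(x)=\sum_{j=1}^m\alpha_j\,(u_j^Tx)(v_j^Tx).$$

The second kind is *bilinear* and counts as $p=2$. A network is *binary* if its hidden weights are $\pm1$. The output weights $\alpha_j$ are real.

A dataset is *realizable* if it is fit exactly by a binary network with $\sum_j|\alpha_j|\le1$ and $2^p$ neurons, or one neuron in the bilinear case. A *trainer with accuracy $b$* is a randomized polynomial-time algorithm that, for all large $d$ and every realizable dataset, returns a model of error at most $2^{-b}$ with probability at least $2/3$. The model's weights need not be bounded.

### 2.1 Product datasets

Let $d=2pd_0$. For $\xi_1,\dots,\xi_p\in\mathbb R^{d_0}$, put

$$\iota(\xi_1,\dots,\xi_p)=(\xi_1,\dots,\xi_p,\xi_1,\dots,\xi_p)\in\mathbb R^d.$$

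A *product dataset* has inputs of this form and labels $\prod_kw_k^T\xi_k$, for some fixed $w_1,\dots,w_p\in\{\pm1\}^{d_0}$.

**Lemma 1.**

(a) If $f$ is a polynomial of degree at most $p$, then
$$Z_f(\xi_1,\dots,\xi_p)=2^{-p}\sum_{s\in\{\pm1\}^p}s_1\cdots s_p\,f\big(\iota(s_1\xi_1,\dots,s_p\xi_p)\big)$$
is linear in each argument.

(b) Every product dataset is realizable.

(c) If $p=2^L$, every product dataset is fit exactly by a binary network with activation $t^2$ and $L$ hidden layers of width at most $2p$.

*Proof.* (a) The average keeps the monomials that have odd degree in every block. The total degree is at most $p$, so each of these degrees is one.

(b) Take the neurons $u_s=\iota(s_1w_1,\dots,s_pw_p)$ with $\alpha_s=s_1\cdots s_p/(4^pp!)$, and use the same cancellation. In the bilinear case take $u=(w_1,\mathbf 1,w_1,-\mathbf 1)$, $v=(\mathbf 1,w_2,-\mathbf 1,w_2)$ and $\alpha=1/4$.

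(c) Multiply the $p$ factors along a binary tree, using $4yy'=(y+y')^2-(y-y')^2$. Duplicate every neuron, as $\iota$ does for the inputs. Opposite signs on two copies then implement a zero weight. The output weights absorb the resulting constant. ∎

### 2.2 Training by linearization

**Theorem 1.** For every accuracy $b$, there is a deterministic trainer that returns a binary network of width $O\big(d^{p-1}\min(b+\log d,\,d)\big)$.

This is the naive method of Section 1. Its elementary proof is in Appendix A.1.

## 3 Sparse Solutions of a Linearized Formula

We encode a formula by linear equations. A satisfying assignment gives a binary solution on which very few selectors are nonzero. For an unsatisfiable formula, even approximate real solutions have many large selectors.

**Theorem 2 (Selectors).** Fix an integer $K\ge2$. Let $D$ be large and $N=2^{2KD^5}$. Given a 3-CNF formula $\varphi$ with $2^D$ clauses, one can compute in time $\mathrm{poly}(N)$ an index set $\Omega\ni0$ and two lists of rational vectors in $\mathbb R^\Omega$, called *tests* and *selectors*. The vectors have $\ell_1$ norm at most one. The set $\Omega$ and both lists have size at most $N^{1+o(1)}$, and the selectors are partitioned into $N^{o(1)}$ *tables*. These bounds are uniform in $\varphi$. Moreover:

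(a) If $\varphi$ is satisfiable, some $w\in\{\pm1\}^\Omega$ with $w_0=1$ is orthogonal to every test, and to all but exactly one selector in each table.

(b) Suppose that $\varphi$ is unsatisfiable, $z\in\mathbb R^\Omega$, $z_0\ne0$, and $|\psi^Tz|\le N^{-4}|z_0|$ for every test $\psi$. Then at least $N^{1-2/K}$ selectors $a$ satisfy $|a^Tz|\ge N^{-3}|z_0|$.

Selectors are counted by their positions in the list. The proof is in Appendix A.2.

## 4 Main Result: Linearization Is Optimal

We use LWE [R] in its short-secret form [ACPS]. Let $\chi_N$ be the discrete Gaussian on $\mathbb Z$ with parameter $2\sqrt N$, conditioned on $[-N,N]$.

**Assumption (LWE).** Let $\gamma<1$, and let $q=q(N)$ be powers of two with $N^3\le q\le2^{N^\gamma}$. Draw $A\in\mathbb Z_q^{N\times N}$ and $t\in\mathbb Z_q^N$ uniformly, and draw $\zeta,\zeta'$ from $\chi_N^N$, all independently. Circuits of size $2^{\mathrm{polylog}\,N}$ distinguish $(A,A\zeta+\zeta'\bmod q)$ from $(A,t)$ only with advantage $N^{-\omega(1)}$.

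A *model class with $S$ bits and $P$ real parameters* assigns a polynomial of degree at most $p$ on $\mathbb R^d$ to each string in $\{0,1\}^S$ and each $\theta\in\mathbb R^P$. For a fixed string, the coefficients must be polynomials in $\theta$ of degree at most $d$. They must be computable in polynomial time from the string and a rational $\theta$. A trainer for the class returns these two objects.

### 4.1 The hard dataset

Fix $\varepsilon\in(0,1)$ and $K=\lceil4p/\varepsilon\rceil$, and apply Theorem 2 to $\varphi$. From now on $a=(a_1,\dots,a_{p-1})$ denotes a tuple of selectors. Its *group* is the tuple of their tables. There are $G=N^{o(1)}$ groups.

Each of the first $p-1$ input blocks contains a copy of $\Omega$. The last block contains a coordinate $0$ and some registers. A *register* is a vector

$$r=\tfrac12\Big(\sum_{j=0}^{2\log N+1}2^je_{i_j}-e_0\Big),$$

where the coordinates $i_j$ belong to this register alone. It has $\|r\|_1=2N^2$. As $w$ ranges over sign vectors with $w_0=1$, the value $w^Tr$ ranges over the integers in $[-2N^2,2N^2)$. Give each group $3N$ registers $r_i,r_i',r_i''$, for $1\le i\le N$.

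Pad all blocks to a common size $d_0=N^{1+o(1)}$ that depends only on $D$ and exceeds $N$ and both list lengths. Set $d=2pd_0$ and $q=2^{\lfloor b/2\rfloor}$.

> **Algorithm 1: Generating the dataset**
>
> 1. For each tuple $a$, draw an $N\times N$ matrix $A_a$ and a vector $t_a$ of length $N$, with independent uniform entries in $\{0,\dots,q-1\}$. Using the registers of the group of $a$, put
> $$g_{a,i}=\frac1q\Big(\sum_j(A_a)_{ij}\,r_j+r_i'\Big)-r_i''.$$
> 2. Form the following *queries*, each a $p$-tuple of vectors with a target.
>    - The *anchor* $(e_0,\dots,e_0)$ has target $1$.
>    - The *test queries* $(a_1,\dots,a_{k-1},\psi,e_0,\dots,e_0)$ have target $0$. Here $1\le k\le p-1$, the $a_j$ are any selectors, and $\psi$ is any test.
>    - The *lock queries* $(a,\;g_{a,i}-t_{a,i}\,e_0/q)$, for all $a$ and $i$, have target $0$.
> 3. For each query $(\xi_1,\dots,\xi_p)$ and each $s\in\{\pm1\}^p$, output the point $d^{-5}\iota(s_1\xi_1,\dots,s_p\xi_p)$. Its label is $d^{-5p}s_1\cdots s_p$ times the target.

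Every query vector has $\ell_1$ norm at most $d^4$, so the inputs lie in the unit ball. If $f$ has error at most $2^{-b}$, Lemma 1(a) shows that $Z_f$ meets every target to within $\eta:=d^{5p}2^{-b}$. For $b\ge16p\log d$,

$$q\eta\le d^{-3p}\le N^{-3p}.\tag{1}$$

### 4.2 The lower bound

**Theorem 3 (Main result).** Assume LWE. Fix $p\ge2$ and $\varepsilon,\gamma\in(0,1)$, and let $16p\log d\le b\le d^\gamma$. A model class that satisfies

$$S/b+P\le d^{\,p-\varepsilon}$$

for all large $d$ has no trainer with accuracy $b$. This holds even if the trainer has to succeed only on product datasets.

The proof is in Appendix A.3.

**Corollary 1.** Assume LWE. Fix $\varepsilon\in(0,1)$ and let $16p\log d\le b\le\infty$. There is no trainer with accuracy $b$ for any of the following classes, even on product datasets:

(a) two-layer binary networks of width $d^{p-1-\varepsilon}\min(b,d)$;

(b) two-layer networks with real weights and width $d^{p-1-\varepsilon}$;

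(c) for $p=2^L$, networks with $L$ hidden layers, activation $t^2$, and $d^{2^L-\varepsilon}$ real weights and biases.

*Proof.* Weaken the accuracy to $b'=\min(b,\lfloor d^{1-\varepsilon/2}\rfloor)$. In (a) we have $S\le2md$ and $P=m$, so $S/b'+P\le3md/b'=O(d^{p-\varepsilon/2})$. In (b) and (c) we have $P=O(d^{p-\varepsilon})$. Describing the wiring takes $O(P\log d)$ bits, so $S/b'=O(P)$. Apply Theorem 3 with $\varepsilon/3$. ∎

Theorem 1 and Corollary 1(a) give the width law in the abstract. For the first row of the table, note that $x^TZx=\sum_i(e_i^Tx)(e_i^TZx)$ uses $d$ real neurons. By Lemma 1(c), the bound in (c) holds although a binary network of the same depth and constant width fits the data.

**Remark 1.** The datasets have $\mathrm{poly}(d)$ points, so the results also hold for mean squared error after changing the constant $16p$. Inverse-polynomial error uses LWE only with polynomial moduli.

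**Remark 2.** The networks of [BP] have one shared output weight. At width $\mathrm{poly}(d)$, such a network is a real multiple of a quadratic form whose integer matrix takes $O(d^2\log d)$ bits. Theorem 3 therefore rules out accuracy $b=\lfloor d^\gamma\rfloor$, for any $\gamma\in(0,1)$, at every width polynomial in $d$.

### 4.3 Sample size

The same construction shows that efficient training needs more data.

**Theorem 4.** Assume LWE, and fix $p\ge2$ and $\varepsilon\in(0,1)$. No randomized polynomial-time algorithm does the following for all large $d$ and every distribution on a product dataset: given $\lfloor d^{p-\varepsilon}\rfloor$ independent samples, return with probability at least $2/3$ a polynomial $f$ of degree at most $p$ such that

$$\Pr\big[\,|f(x)-y|>d^{-16p}\,\big]\le d^{-\varepsilon}.$$

The proof is in Appendix A.4. Exhaustive search over the at most $2^d$ teachers meets this guarantee with $O(d^{1+\varepsilon})$ samples. Linear regression on the monomials meets it with $O(d^{p+\varepsilon})$ samples, because the monomial vector of a fresh point lies outside the span of $n$ earlier ones with probability $O(d^p/n)$.

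### 4.4 A lattice assumption is necessary

**Proposition 1.** Consider datasets fit exactly by one binary bilinear neuron with a known output weight, rescaled to $1$.

(a) Suppose that the closest vector problem in dimension $d^2$ can be approximated within a factor $\Gamma$ in polynomial time. Then an exact binary fit of width $O(d\log(\Gamma d))$ can be found in polynomial time.

(b) There is a constant $C$ such that distinguishing these datasets from those with no exact binary fit of width $Cd\log d$ is not NP-hard under many-one reductions, unless $\mathrm{NP}\subseteq\mathrm{coNP}$.

*Proof.* The integer matrices $Z$ with $x_i^TZx_i=y_i$ for all $i$, if there are any, form a lattice coset that can be computed in polynomial time. The teacher gives a point $uv^T$ of Frobenius norm $d$ in this coset. By Appendix A.1, an integer matrix with entries bounded by $E\ge2$ is realized by $O(d\log E)$ binary neurons. This proves (a).

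For (b), the gap closest vector problem in dimension $k$ is in coNP at factor $c\sqrt k$, for some constant $c$ [AR]. If $C$ is large, every NO instance has either an empty coset or one with no point of norm at most $cd^2$. So the promise problem is in coNP. ∎

## 5 Conclusion

Under LWE, overparameterization makes polynomial networks trainable on worst-case data only when they are almost large enough to store an arbitrary polynomial of the same degree. In two-layer networks, binary weights cost a factor $d^{o(1)}$ in width at inverse-polynomial error. For exact bilinear fitting they square the required width. For deep quadratic networks, the exponent of $d$ doubles with each layer.

Our lower bounds concern errors at most $d^{-16p}$ and models of degree at most $p$. They do not settle larger errors, natural input distributions, or ReLU networks.

## References

- [A] N. Alon. Tools from higher algebra. *Handbook of Combinatorics*, 1995.
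- [ACPS] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO 2009.
- [AR] D. Aharonov, O. Regev. Lattice problems in NP ∩ coNP. *J. ACM*, 2005.
- [BGIKS] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton 2008.
- [BM] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.
- [BP] B. Bartan, M. Pilanci. Training quantized neural networks to global optimality via semidefinite programming. arXiv:2105.01420.
- [BR] A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.
- [CGKM] S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258.
- [DKRS] I. Dinur, G. Kindler, R. Raz, S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 2003.
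- [DL] S. Du, J. Lee. On the power of over-parametrization in neural networks with quadratic activation. arXiv:1803.01206.
- [FR] D. Foster, A. Risteski. Sum-of-squares meets square loss: fast rates for agnostic tensor completion. arXiv:1905.13283.
- [GKMR] S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. arXiv:2011.13550.
- [GRT] V. Guruswami, X. Ren, S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545.
- [GUV] V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
- [H] S. Hirahara. NP-hardness of learning programs and partial MCSP. FOCS 2022.
- [HS] I. Hair, A. Sahai. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869.
- [KS] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.
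- [LSS] R. Livni, S. Shalev-Shwartz, O. Shamir. On the computational efficiency of training neural networks. NeurIPS 2014.
- [R] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
- [VBB] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.

## A Proofs

### A.1 Proof of Theorem 1

**Bilinear networks.** Linear programming finds $Z\in[-1,1]^{d\times d}$ with $x_i^TZx_i=y_i$ for all $i$. Every vector in $\{0,\pm1\}^d$ is the average of two sign vectors. Hence $e_i\omega^T$ costs four neurons whenever $\omega\in\{0,\pm1\}^d$. Expanding $Z$ entry by entry gives an exact fit of width $4d^2$. Alternatively, truncate its entries after $\lceil b+\log d\rceil$ binary digits, and use one term $e_i\omega^T$ for each row and digit. The error is at most $2^{-b}$, since $\|x\|_1^2\le d$.

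**General activations.** For $u\in\{\pm1\}^d$, expand

$$\sigma(u^Tx)=\sum_{|I|\le p}u_I\,g_I(x),\qquad u_I=\prod_{i\in I}u_i.$$

On the unit ball, $|g_I(x)|=|\mathbb E_u\,u_I\sigma(u^Tx)|=O(d^{p/2})$. A network equals $\sum_I\mu_Ig_I$, where $\mu_I=\sum_j\alpha_j(u_j)_I$ are its *moments*. By realizability, linear programming finds values $\mu_I\in[-1,1]$ that fit the data.

For a sign vector $v$, let $B(I,v)$ consist of the $2^{|I|}$ neurons $u$ that agree with $v$ outside $I$, with output weights $2^{-|I|}u_I$. Its moment at $J$ is $v_{J\setminus I}$ if $J\supseteq I$, and zero otherwise. Put $c_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\mu_J$, so that $|c_I|\le2^p$. By Möbius inversion, $\sum_{|I|\le p}c_IB(I,\mathbf 1)$ has the required moments. This is an exact fit of width $O(d^p)$.

For the other bound, keep the terms with $|I|<p$. Truncate the remaining $c_I$ to $b+O(\log d)$ digits, which changes the function by at most $2^{-b}$. Group these terms by $I'=I\setminus\{\max I\}$. The coefficient vector of each group is a combination of $b+O(\log d)$ vectors $\omega\in\{0,\pm1\}^d$ that vanish on $I'$.

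Write $\omega=(v-v')/2$ with sign vectors $v,v'$. The network $\frac12B(I',v)-\frac12B(I',v')$ has moment $\omega_j$ at $I'\cup\{j\}$, and its other moments of order at most $p$ vanish. The total width is therefore $O(d^{p-1}(b+\log d))$. ∎

### A.2 Proof of Theorem 2

In this subsection $\|\cdot\|$ is the $\ell_1$ norm or its operator norm. Real vectors are regarded as signed measures, and $g_*$ denotes push-forward by a map $g$. Let $\mathrm{tail}_k(\nu)$ be the norm of $\nu$ outside its $k$ largest entries in absolute value. We take $D$ sufficiently large throughout, and set

$$M=2^D,\qquad T=M^{2K},\qquad h=T/M^2=T^{1-1/K}.$$

Thus $N=T^{D^4}$ and $h\ge\sqrt T$. Let $\mathbb F$ be the field with $T$ elements.

#### Decoding on expanders

Identify $\mathbb F^{3M}$ with the polynomials of degree less than $3M$. Compute an irreducible polynomial $E$ of degree $3M$, which takes deterministic polynomial time in characteristic two. For $t\in\mathbb F$, define

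$$H^j_t(y)=\big((y^{h^i}\bmod E)(t)\big)_{0\le i<j}\in\mathbb F^j.$$

These maps are $\mathbb F_2$-linear because $h$ is a power of two. Shorter arguments are padded with zeros.

For $X\subseteq\mathbb F^{3M}$, let $\Gamma(X)=\{(t,H^j_t(y)):t\in\mathbb F,\ y\in X\}$. Theorem 3.3 of [GUV] states that $|\Gamma(X)|\ge\big(T-(3M-1)(h-1)j\big)|X|$ whenever $|X|\le h^j$. We use only $j\le10D^3\le M/24$, so

$$|\Gamma(X)|\ge\tfrac78T|X|\qquad\text{for }|X|\le h^j.\tag{2}$$

For a signed measure $\lambda$ on $\mathbb F^{3M}$, define $(H^j\lambda)(t,c)=T^{-1}\big((H^j_t)_*\lambda\big)(c)$. Then $\|H^j\lambda\|\le\|\lambda\|$.

**Lemma 2.** Let $|X|\le h^j$ and $W\subseteq\mathbb F\times\mathbb F^j$. There are a set $L\subseteq X$ with $|L|\le8|W|/T$ and a linear map $R:\mathbb R^{\mathbb F\times\mathbb F^j}\to\mathbb R^{X\setminus L}$ such that

- $\|R\phi\|\le2\,\|\phi|_{W^c}\|$ for every $\phi$;
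- $RH^j\lambda=\lambda|_{X\setminus L}$ for every $\lambda$ supported on $X$.

*Proof.* Choose $L\subseteq X$ to maximize $\frac34T|L|-|\Gamma(L)\setminus W|$. Comparing $L$ with the empty set and using (2) gives $\frac78T|L|-|W|\le\frac34T|L|$, which is the size bound. For $Y\subseteq X\setminus L$, comparing $L$ with $L\cup Y$ gives

$$|\Gamma(Y)\setminus(W\cup\Gamma(L))|\ge\tfrac34T|Y|.$$

By Hall's theorem, there are disjoint sets $C_y\subseteq\Gamma(\{y\})\setminus(W\cup\Gamma(L))$ of size $3T/4$, one for each $y\in X\setminus L$.

Let $(R_0\phi)(y)$ be the sum of $\phi$ over $C_y$. Then $\|R_0\phi\|\le\|\phi|_{W^c}\|$, and $R_0H^j$ annihilates measures on $L$. For $y\in X\setminus L$, the vector $R_0H^je_y$ is $\frac34e_y$ plus a vector of norm at most $\frac14$. So $R_0H^j$ is invertible on $\mathbb R^{X\setminus L}$, with inverse of norm at most $2$. Let $R$ be $R_0$ followed by this inverse. ∎

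#### The construction

We may assume that each clause has three distinct variables. An assignment to the $3M$ variable occurrences is a vector $o\in\mathbb F_2^{3M}$. Let $B:\mathbb F_2^{3M}\to\mathbb F_2^{3M}\subseteq\mathbb F^{3M}$ be a linear map whose kernel consists of the vectors that agree on all occurrences of each variable.

Place the clauses at the leaves of a complete binary tree of depth $D$. For a node $v$, let $Y_v$ be the set of vectors $Bo$, where $o$ satisfies each clause below $v$ and is zero at the other clauses. If $v$ has children $v',v''$, then $Y_v=Y_{v'}+Y_{v''}$. The formula is satisfiable exactly when $0\in Y_{\rm root}$.

For any assignment $\omega$ to the variables, let $y_v(\omega)=Bo$, where $o$ copies $\omega$ at the clauses below $v$ and is zero elsewhere. These linear maps satisfy $y_v=y_{v'}+y_{v''}$ and $y_{\rm root}=0$.

Put $J=4D^2$. All of the following are $\mathbb F_2$-linear functions of $\omega$.

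- A *probe* is either a map $H_t^J\circ y_v$, or the restriction of $\omega$ to one clause, regarded as an element of $\mathbb F^J$.
- A *view* is a tuple of at most $D+1$ probes. There are at most $T^{2D+2}$ views, and each takes values in some $\mathbb F^\ell$ with $\ell\le5D^3$. A value is *forbidden* if one of its clause components is not among the seven satisfying assignments of that clause.
- A *splitter of length $\ell$* is a map $H_t^\ell\circ\pi$, where $\pi$ is a view and $D^2<\ell\le10D^3$. There are at most $T^{3D}$ splitters.
- A *path* $\rho$ is a sequence of splitters, and $|\rho|$ is the sum of their lengths. It is *open* if $|\rho|<D^4$. It is *closed* if it is not open and extends an open path by one splitter.

An open or closed path has at most $D^2$ splitters. So there are $T^{O(D^3)}=N^{o(1)}$ such paths.

Let $\Omega$ be the set of $\mathbb F_2$-linear forms in $\omega$ that factor through a pair consisting of an open path and a view. The index $0$ is the zero form. If a linear map $\pi$ into a space $V$ factors through such a pair, define for $z\in\mathbb R^\Omega$

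$$\mu_\pi(c)=\frac1{|V|}\sum_{\chi\in V^*}(-1)^{\chi(c)}z_{\chi\circ\pi},\qquad c\in V,$$

where $V^*$ is the dual over $\mathbb F_2$. As a linear functional of $z$, each $\mu_\pi(c)$ has $\ell_1$ norm at most one. The Fourier coefficient of $\mu_\pi$ at $\chi$ is $z_{\chi\circ\pi}$. Therefore $\mu_\pi$ has total mass $z_0$, and

$$\mu_{g\circ\pi}=g_*\mu_\pi\qquad\text{for every }\mathbb F_2\text{-linear }g.\tag{3}$$

The **tests** are the functionals $\mu_{(\rho,\pi)}(c,c')$, where $\rho$ is open, $\pi$ is a view and $c'$ is forbidden. The **selectors** are the functionals $\mu_\rho(c)$ with $\rho$ closed, and there is one table for each $\rho$. Both lists and $\Omega$ have size at most $T^{D^4+O(D^3)}=N^{1+o(1)}$.

If $\omega$ satisfies $\varphi$, take $w_\chi=(-1)^{\chi(\omega)}$ for $\chi\in\Omega$. For $z=w$, every $\mu_\pi$ is the unit mass at $\pi(\omega)$. This proves (a).

#### Some view is far from sparse

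Assume from now on that $\varphi$ is unsatisfiable. Fix an open path $\rho$ and a value $c_0$. Put $\beta=\mu_\rho(c_0)$, and put $\nu_\pi=\mu_{(\rho,\pi)}(c_0,\cdot)$ whenever $\pi$ factors through a view. These measures have total mass $\beta$ and satisfy (3).

**Lemma 3.** Let $Q=h^{D^2}$. Suppose that for every view $\pi$, both $\mathrm{tail}_Q(\nu_\pi)$ and the norm of $\nu_\pi$ on forbidden values are at most $\tau$. Then $|\beta|\le T^{2D}\tau$.

*Proof.* Write $H=H^J$. Lemma 2 applies to sets of size up to $h^J=Q^4$. Let $\Sigma\subseteq\mathbb F^J$ contain all components of the $Q$ heaviest values of all views. Then

$$|\Sigma|\le Q(D+1)T^{2D+2}\le Q^2/16.$$

Put $W=\mathbb F\times\Sigma$. For a node $v$ at depth $i$ and a tuple $\kappa$ of at most $i$ probes, define

$$\Phi_{v,\kappa}(t,c;k)=T^{-1}\nu_{(H_t\circ y_v,\,\kappa)}(c,k).$$

The entries with $(t,c)\notin W$ have total norm at most $\tau$.

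We construct sets $L_v\subseteq Y_v$ of size at most $Q^2/2$, from the leaves upward, with the following property:

> For every such $\kappa$, there is a signed measure $\lambda$ on $L_v\times\{\text{values of }\kappa\}$ with $\|\Phi_{v,\kappa}-(H\otimes I)\lambda\|\le\tau_i$, where $\tau_i=(29T)^{D-i}\tau$.

At a leaf, take $L_v=Y_v$. Start from the measure of the view consisting of the clause probe and $\kappa$. Delete its forbidden entries, and map the clause assignment to its vector in $Y_v$. By (3), the resulting $\lambda$ has error at most $\tau$.

Now let $v$ have children $v',v''$. Lemma 2 with an empty $W$ gives left inverses $R',R''$ of $H$ on $L_{v'},L_{v''}$. The projections $P'=HR'$ and $P''=HR''$ have norm at most $2$. Let them act on the first and second index pairs of

$$\Psi(t',c';t'',c'';k)=T^{-2}\nu_{(H_{t'}\circ y_{v'},\,H_{t''}\circ y_{v''},\,\kappa)}(c',c'',k).$$

For each fixed $t''$, this array is $T^{-1}\Phi_{v',(H_{t''}\circ y_{v''},\kappa)}$. The induction hypothesis gives $\|(I-P')\Psi\|\le3\tau_{i+1}$, and likewise for $P''$. Hence

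$$\|\Psi-P'P''\Psi\|\le\|(I-P')\Psi\|+2\|(I-P'')\Psi\|\le9\tau_{i+1}.$$

Here $P'P''\Psi=(H\otimes H\otimes I)\Lambda$, where $\Lambda$ is supported on $L_{v'}\times L_{v''}\times\{\text{values of }\kappa\}$.

Consider the linear map that keeps the entries with $t'=t''$, multiplies them by $T$, and pushes forward along $(c',c'')\mapsto c'+c''$. It has norm at most $T$. Since each $H_t$ is additive, it sends $\Psi$ to $\Phi_{v,\kappa}$. It also sends $(H\otimes H\otimes I)\Lambda$ to $(H\otimes I)\lambda$, where $\lambda$ is the push-forward of $\Lambda$ under addition. Thus

$$\|\Phi_{v,\kappa}-(H\otimes I)\lambda\|\le9T\tau_{i+1}.$$

In its first coordinate, $\lambda$ is supported on $X=L_{v'}+L_{v''}\subseteq Y_v$, and $|X|\le Q^4$.

Apply Lemma 2 to $X$ and $W$, and call the resulting set $L_v$. It does not depend on $\kappa$, and $|L_v|\le8|\Sigma|\le Q^2/2$. The part of $\lambda$ outside $L_v$ has norm at most $2(9T\tau_{i+1}+\tau)$. After deleting that part, the error is at most $27T\tau_{i+1}+2\tau\le\tau_i$. This completes the induction.

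At the root, $\kappa$ is empty. Since $y_{\rm root}=0$, we have $\Phi_{\rm root}=H(\beta e_0)$, where $e_0$ is the unit mass at $0\in\mathbb F^{3M}$. Unsatisfiability gives $0\notin L_{\rm root}$. Lemma 2 with $X=L_{\rm root}\cup\{0\}$ and an empty $W$ yields

$$|\beta|\le\|\beta e_0-\lambda\|\le2(29T)^D\tau\le T^{2D}\tau.\qquad∎$$

#### Some splitter has many large entries

**Lemma 4.** Suppose that every view has norm less than $T^{-2D}|\beta|$ on its forbidden values. Then there is a splitter $\pi'$, of some length $\ell$, such that at least $T^{(1-2/K)\ell}$ values $c$ satisfy $|\nu_{\pi'}(c)|\ge T^{-2\ell}|\beta|$.

*Proof.* By Lemma 3, the measure $\nu=\nu_\pi$ of some view has $\mathrm{tail}_Q(\nu)\ge T^{-2D}|\beta|$. Put $\delta_j=8^{-j}T^{-2D}|\beta|$. Let $j\ge D^2$ be the largest integer with $\mathrm{tail}_{h^j}(\nu)\ge\delta_j$. The measure $\nu$ has at most $T^{5D^3}\le h^{10D^3}$ entries, so $\ell:=j+1\le10D^3$.

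Let $\lambda$ be the restriction of $\nu$ to its $h^\ell$ heaviest entries. Maximality of $j$ gives $\|\nu-\lambda\|<\delta_j/8$. Let $W$ contain, for each $t$, the $h^j/8$ heaviest positions of $(H_t^\ell)_*\nu$. Lemma 2, applied to the support of $\lambda$, gives a set $L$ with $|L|\le h^j$. Therefore

$$\delta_j\le\|\nu-\lambda|_L\|\le\frac{\delta_j}8+2\|(H^\ell\lambda)|_{W^c}\|\le\frac{3\delta_j}8+2\|(H^\ell\nu)|_{W^c}\|.$$

For some $t$, the splitter $\pi'=H_t^\ell\circ\pi$ thus has $\mathrm{tail}_{h^j/8}(\nu_{\pi'})\ge\delta_j/4$. Each of its $h^j/8$ heaviest entries has absolute value at least $\delta_j/(4T^\ell)$. Since $j\ge D^2$ and $D$ is large, we have $h^j/8\ge T^{(1-2/K)\ell}$ and $\delta_j/4\ge T^{-\ell}|\beta|$. ∎

#### Proof of part (b)

Call a pair $(\rho,c_0)$ *good* if $|\mu_\rho(c_0)|\ge T^{-2|\rho|}|z_0|$. The empty path, with its unique value, is good. For a good pair with $\rho$ open, we have $|\beta|\ge N^{-2}|z_0|$. The tests bound the forbidden norm of every view by

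$$T^{5D^3}N^{-4}|z_0|<T^{-2D}|\beta|.$$

So Lemma 4 gives at least $T^{(1-2/K)\ell}$ good extensions of the pair by one splitter of length $\ell$.

Different extensions have disjoint sets of descendants. By backward induction on $|\rho|$, each good open or closed pair has at least $T^{(1-2/K)(D^4-|\rho|)}$ good closed descendants, counting itself if it is closed. The empty path therefore has at least $N^{1-2/K}$. A closed path has length at most $D^4+10D^3$, so each of these selectors has absolute value at least $N^{-3}|z_0|$ on $z$. ∎

### A.3 Proof of Theorem 3

We first show that, for an unsatisfiable formula, a fitting model determines many of the numbers $t_{a,i}$.

**Lemma 5.** Let $\varphi$ be unsatisfiable. Suppose that a $p$-linear form $Z$ meets the anchor and all test queries to within $\eta$. Then for at least $d^{p-\varepsilon/2}$ pairs $(a,i)$, at most one integer $t$ satisfies

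$$\Big|Z(a,g_{a,i})-\frac tq\,Z(a,e_0)\Big|\le\eta.\tag{4}$$

*Proof.* We claim that for $0\le k\le p-1$, at least $N^{k(1-2/K)}$ tuples of $k$ selectors satisfy

$$|Z(a_1,\dots,a_k,e_0,\dots,e_0)|\ge\tfrac12N^{-3k}.$$

The anchor gives the case $k=0$. Given such a tuple with $k\le p-2$, apply Theorem 2(b) to $z=Z(a_1,\dots,a_k,\,\cdot\,,e_0,\dots,e_0)$. The hypothesis holds because the test queries and (1) give $|\psi^Tz|\le\eta\le N^{-3p}\le N^{-4}|z_0|$. This proves the claim.

For the tuples obtained at $k=p-1$, (1) gives $|Z(a,e_0)|>2q\eta$. Two different integers therefore cannot both satisfy (4). Counting the $N$ choices of $i$, we get at least $N^{p-2(p-1)/K}$ pairs. This is at least $d^{p-\varepsilon/2}$, since $2(p-1)/K<\varepsilon/2$ and $d=N^{1+o(1)}$. ∎

Suppose that a trainer exists. Given $\varphi$, run Algorithm 1 and then the trainer, and *accept* if the returned model has error at most $2^{-b}$. This takes time $\mathrm{poly}(N)$.

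**Unsatisfiable formulas are rejected.** Fix the matrices $A_a$. For a model $f$, let $\mathcal E(f)$ be the set of triples $(a,i,t)$ with $0\le t<q$ for which $Z_f$ satisfies (4). This definition does not involve the vectors $t_a$.

We use Warren's sign-pattern bound in the following form [A]: any $k\ge P\ge1$ polynomials of degree at most $\Delta$ in $P$ real variables have at most $(8e\Delta k/P)^P$ patterns of signs in $\{-,0,+\}$. Once the $S$ bits are fixed, $\mathcal E(f)$ is determined by the signs of at most $2d^pq$ polynomials in $\theta$ of degree at most $d$. So the number of sets $\mathcal E(f)$, over the whole class, is at most

$$2^S\,(16e\,d^{p+1}q)^P\le2^{S+bP}\le2^{b\,d^{p-\varepsilon}}.$$

This bound also holds when $P=0$.

If $f$ has error at most $2^{-b}$, then $\mathcal E(f)$ contains every triple $(a,i,t_{a,i})$. By Lemma 5, it also permits only one value of $t$ for each of at least $d^{p-\varepsilon/2}$ pairs. A fixed set with the latter property contains all the random triples with probability at most $q^{-d^{p-\varepsilon/2}}$. Since $q\ge2^{b/3}$, the probability that any model in the class has error at most $2^{-b}$ is at most

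$$2^{\,b\,(d^{p-\varepsilon}-d^{p-\varepsilon/2}/3)}=o(1).$$

**Satisfiable formulas are accepted.** Let $w$ be given by Theorem 2(a), padded with ones. Each group contains exactly one *active* tuple $a$, meaning one with $\prod_kw^Ta_k\ne0$. Modify Algorithm 1 as follows. For each active $a$, draw fresh $\zeta,\zeta'$ from $\chi_N^N$ and set $t_a=A_a\zeta+\zeta'\bmod q$. The vector

$$\zeta''=(A_a\zeta+\zeta'-t_a)/q$$

has integer entries of absolute value less than $2N^2$.

Take $w_1=\dots=w_{p-1}=w$. Choose a sign vector $w_p$, with coordinate $0$ equal to $1$, that gives each group's registers $r_i,r_i',r_i''$ the values $\zeta_i,\zeta_i',\zeta_i''$ of its active tuple. The form $\prod_kw_k^T\xi_k$ meets the anchor and the test queries exactly. It vanishes on inactive lock queries because a selector factor is zero. It vanishes on active ones because the last factor is zero. The modified dataset is thus a product dataset, and it is accepted with probability at least $2/3$.

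Suppose that for infinitely many $D$, some satisfiable formula is accepted with probability at most $3/5$ under the unmodified algorithm. Pass from one experiment to the other one group at a time. Some step changes the acceptance probability by at least $1/(15G)\ge1/N$.

The dataset is computed from the pairs $(A_a,t_a)$ without using their secrets. Hard-wiring $\varphi$, $w$ and this step therefore gives an LWE distinguisher of size $\mathrm{poly}(N)$. The modulus satisfies $N^3\le q\le2^{N^{\gamma'}}$ for a fixed $\gamma'\in(\gamma,1)$, so this contradicts the assumption. Hence, for all large $D$, every satisfiable formula is accepted with probability greater than $3/5$.

**The contradiction.** Any formula can be padded to $2^D$ clauses by repeating clauses, and $N=2^{O(D^5)}$. We have therefore decided 3SAT in randomized quasi-polynomial time. After amplifying and fixing the random bits, every language in NP has circuits of quasi-polynomial size.

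Now consider the NP statement that $t=A\zeta+\zeta'\bmod q$ for some integer vectors $\zeta,\zeta'\in[-N,N]^N$. It always holds for an LWE sample. For uniform $t$, it holds with probability at most $(2N+1)^{2N}/q^N=o(1)$. Deciding it breaks LWE with quasi-polynomial circuits, which contradicts the assumption. ∎

### A.4 Proof of Theorem 4

Use the construction of Section 4.1 with $b=16p\log d$. Define a random query by choosing uniformly among the following $p+1$ types:

- the anchor;
- a uniformly random lock query;
- for each $1\le k\le p-1$, the query $(\xi_1,\dots,\xi_k,e_0,\dots,e_0)$ with target $0$, where $\xi_1,\dots,\xi_{k-1}$ are sums of all selectors, $\xi_k$ is a sum of all tests, and every summand has an independent uniform sign.

Convert the query to a labelled point by Step 3 of Algorithm 1, with a uniform $s$. In the modified experiment of Appendix A.3, this is a distribution on a product dataset.

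Suppose that a learner exists, and run it on samples from this distribution. Put $\varrho=(p+1)2^pd^{-\varepsilon}$. Accept if $Z_f$ meets the anchor, all test queries, and all but a fraction $\varrho$ of the lock queries to within $\eta$. This can be checked in polynomial time.

If $f$ has the promised guarantee, then within each type $Z_f$ misses its target by more than $\eta$ with probability at most $\varrho$. A randomly signed sum is at least as large in absolute value as any specified summand with probability at least $1/2$. Applying this to one argument at a time, a single missed test query would force a miss probability of at least $2^{-p}>\varrho$ in its type. So the modified experiment accepts with probability at least $2/3$.

Now let $\varphi$ be unsatisfiable and all $t_a$ uniform. Condition on the matrices, the learner's random bits, and the sampled points together with their query indices. This fixes $f$, while the numbers $t_{a,i}$ of the unsampled locks remain independent and uniform.

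If the anchor and test queries are met, Lemma 5 gives at least $d^{p-\varepsilon/2}-d^{p-\varepsilon}\ge\frac12d^{p-\varepsilon/2}$ unsampled locks, each of which is met with probability at most $1/q$. By Markov's inequality, at least half of them are missed with probability at least $1-2/q$. There are at most $d^p$ locks, and $\frac14d^{p-\varepsilon/2}>\varrho d^p$ for large $d$. So the acceptance probability is at most $2/q$.

The group-by-group comparison and the final contradiction of Appendix A.3 now apply without change. ∎
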